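# A short proof of second-order necessary conditions for $C^1$ multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the second-order necessary conditions of Guerraggio, Luc and Minh for local weakly efficient solutions of finite-dimensional problems with $C^1$ data. The proof uses only one approximate Hessian, taken at the solution. It therefore removes the upper semicontinuity hypothesis, and it also removes the convex hulls from the conclusion.

*Key words and phrases.* Weakly efficient solution, second-order necessary condition, approximate Hessian, recession cone.

## 1. Introduction

Approximate Hessians, introduced by Jeyakumar and Luc [7], serve as second derivatives for functions that are only continuously differentiable. They may be unbounded, so the optimality conditions built on them involve recession matrices as well (see [8, 10]). The main theorem of Guerraggio, Luc and Minh [3, Theorem 3.1] is such a condition for weakly efficient solutions. Conditions in terms of other generalized derivatives can be found in [1, 2, 4, 6, 9].

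The proof in [3] applies a generalized Taylor formula on the segments joining the solution to nearby feasible points. This brings in approximate Hessians at other points. They are controlled by upper semicontinuity, up to an error $\varepsilon$ that must later be sent to zero. The remainder terms contain possibly unbounded matrices, and the argument is run a second time for polyhedral ordering cones.

This note proves the theorem directly from the definition of an approximate Hessian. For a $C^1$ function, the ordinary mean value theorem reduces the second-order behavior along a parabola to that along its tangent ray, and along a ray the definition already gives the required estimate. A small perturbation of the multiplier makes this scalar estimate serve for polyhedral and nonpolyhedral cones at once. The generalized Taylor formula, upper semicontinuity and convex hulls are never used.

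The passage from a parabola to a ray is a known device. It appears, for the componentwise order, in Ivanov [6, proof of Theorem 1], who extends Ginchev and Ivanov [2] and assumes that finite second-order directional derivatives exist. It also appears for $C^{1,1}$ data in Huy, Kien, Lee and Tuyen [5, Proposition 2.12]. As we recall it, [7] already gives scalar conditions along feasible rays using an approximate Hessian at one point. The choice of a constant multiplier for polyhedral cones and the normalization of an unbounded sequence of matrices are taken from [3]. Our contribution is to combine these devices with the perturbation of the multiplier. We know of no earlier proof of the theorem without upper semicontinuity.

Section 2 contains the definitions. Section 3 proves the main theorem and deduces its Lagrangian form [3, Theorem 3.2] for polyhedral cones. Section 4 gives an example in which dropping upper semicontinuity makes a difference. The sufficient conditions of [3] are not considered here.

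## 2. Approximate Hessian matrices

Let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We regard an $m\times n\times n$ matrix $M$ as a linear map from $\mathbb R^n$ to the space of $m\times n$ matrices, and write $M(u,u)=M(u)u$. All norms and inner products are Euclidean.

A closed set $H$ of such matrices is an *approximate Hessian* of $f$ at $x_0$ if, for every $u\in\mathbb R^n$ and every $m\times n$ matrix $W$,

$$\limsup_{t\downarrow0}\frac{\langle W,\nabla f(x_0+tu)-\nabla f(x_0)\rangle}{t}\le\sup_{M\in H}\langle W,M(u)\rangle .$$

Taking $W=0$ shows that $H$ is nonempty. Taking $W=\mu u^{T}$ with $\mu\in\mathbb R^m$ gives the only case that we need:

$$\limsup_{t\downarrow0}\frac{\langle\mu,\nabla f(x_0+tu)u-\nabla f(x_0)u\rangle}{t}\le\sup_{M\in H}\langle\mu,M(u,u)\rangle . \tag{1}$$

The *recession cone* $H_\infty$ is the set of limits of sequences $s_jM_j$ with $M_j\in H$, $s_j>0$ and $s_j\to0$.

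## 3. Necessary conditions

Let $C\subseteq\mathbb R^m$ be a closed convex pointed cone with nonempty interior. Let $C'$ be its positive polar cone, and let $\Lambda$ be the compact set of unit vectors in $C'$. Separating a point from the open convex cone $-\operatorname{int}C$ gives

$$y\notin-\operatorname{int}C\quad\Longrightarrow\quad\langle\lambda,y\rangle\ge0\ \text{ for some }\lambda\in\Lambda. \tag{2}$$

If $C$ is polyhedral, write $C=\{y:\langle a_q,y\rangle\ge0,\ q=1,\dots,p\}$ with $a_q\in\Lambda$. Then $\lambda$ in (2) can be chosen among $a_1,\dots,a_p$.

For a set $S\subseteq\mathbb R^n$, consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in S. \tag{P}$$

A point $x_0\in S$ is a *local weakly efficient solution* if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$. A pair $(u,v)$ belongs to the second-order tangent cone $T_2(S,x_0)$ if there are positive numbers $t_i\to0$ and points

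$$x_i=x_0+t_iu+\tfrac12t_i^2v+o(t_i^2)\in S. \tag{3}$$

**Theorem 3.1.** *Let $f$ be continuously differentiable, let $x_0$ be a local weakly efficient solution of* (P)*, and let $H$ be any approximate Hessian of $f$ at $x_0$. For each $(u,v)\in T_2(S,x_0)$ there is $\lambda\in\Lambda$ with the following properties.*

(i) $\langle\lambda,\nabla f(x_0)u\rangle\ge0$.

(ii) *If $\nabla f(x_0)u=0$, or if $C$ is polyhedral and $\langle\lambda,\nabla f(x_0)u\rangle=0$, then either*

$$\langle\lambda,\nabla f(x_0)v+M(u,u)\rangle\ge0\quad\text{for some }M\in H, \tag{a}$$

*or*

$$\langle\lambda,M_*(u,u)\rangle\ge0\quad\text{for some }M_*\in H_\infty\setminus\{0\}. \tag{b}$$

*Proof.* Take $x_i$ as in (3), and put $J=\nabla f(x_0)$ and $y_i=f(x_i)-f(x_0)$.

*Step 1: the multipliers.* By (2), for large $i$ there is $\lambda_i\in\Lambda$ with $\langle\lambda_i,y_i\rangle\ge0$. If $C$ is polyhedral, choose it among the $a_q$. Pass to a subsequence along which $\lambda_i\to\lambda\in\Lambda$, with $\lambda_i=\lambda$ in the polyhedral case, and along which all $y_i$ lie in one closed orthant. Since $y_i/t_i\to Ju$, we obtain (i).

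Now assume the hypothesis of (ii). Let $e\in\{-1,1\}^m$ be the sign vector of the orthant, so that $\langle e,y_i\rangle\ge\|y_i\|$. Set

$$\varepsilon_j=\sup_{i\ge j}\|\lambda_i-\lambda\|,\qquad \mu_j=\lambda+\varepsilon_je .$$

Then $\mu_j\to\lambda$, and

$$\langle\mu_j,y_i\rangle\ge\langle\lambda_i,y_i\rangle-\varepsilon_j\|y_i\|+\varepsilon_j\langle e,y_i\rangle\ge0\qquad\text{for } i\ge j. \tag{4}$$

Also $\langle\mu_j,Ju\rangle=0$, because either $Ju=0$, or $C$ is polyhedral and $\mu_j=\lambda$.

*Step 2: the estimate along the ray.* Fix $j$ and put $\varphi=\langle\mu_j,f\rangle$. We claim that

$$\langle\mu_j,Jv\rangle+\sup_{M\in H}\langle\mu_j,M(u,u)\rangle\ge0. \tag{5}$$

We may assume that the supremum is finite. Let $r$ be any larger number. Since $\nabla\varphi(x_0)u=0$, inequality (1) gives $\nabla\varphi(x_0+tu)u\le rt$ for small $t>0$. Integrating, we get for large $i$

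$$\varphi(x_0+t_iu)-\varphi(x_0)\le\tfrac12t_i^2r .$$

By (3), the mean value theorem and the continuity of $\nabla\varphi$ at $x_0$,

$$\varphi(x_i)-\varphi(x_0+t_iu)=\tfrac12t_i^2\langle\mu_j,Jv\rangle+o(t_i^2).$$

The two left-hand sides add up to $\langle\mu_j,y_i\rangle$, which is nonnegative by (4). Dividing by $t_i^2/2$ and letting $i\to\infty$ gives $\langle\mu_j,Jv\rangle+r\ge0$. This proves (5).

*Step 3: the limit.* By (5), there are $M_j\in H$ with

$$\langle\mu_j,Jv+M_j(u,u)\rangle\ge-1/j. \tag{6}$$

If a subsequence of $(M_j)$ converges, its limit lies in the closed set $H$ and satisfies (a). Otherwise $\|M_j\|\to\infty$, and a subsequence of $M_j/\|M_j\|$ converges to some $M_*\in H_\infty$ of norm one. Dividing (6) by $\|M_j\|$ and passing to the limit gives (b). $\square$

To recover [3, Theorem 3.1], including its polyhedral assertion, take for $H$ the value $\partial^2f(x_0)$ of the approximate Hessian map given there, and take $\lambda'=\lambda$. The conclusion of that theorem follows from $H\subseteq\overline{\operatorname{co}}\,H$ and $H_\infty\subseteq(\operatorname{co}H)_\infty$.

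We turn to the problem (CP), in which $S=\{x:g(x)\le0,\ h(x)=0\}$ with $g:\mathbb R^n\to\mathbb R^k$ and $h:\mathbb R^n\to\mathbb R^l$. For $\xi\in C'$, $\beta\in\mathbb R^k_+$ and $\gamma\in\mathbb R^l$, put

$$L(x,\xi,\beta,\gamma)=\langle\xi,f(x)\rangle+\langle\beta,g(x)\rangle+\langle\gamma,h(x)\rangle,$$

$$S_0=\{x\in S:\langle\beta,g(x)\rangle=0\}.$$

Derivatives of $L$ are taken with respect to $x$.

As in [3], the first-order part of the next theorem rests on a known multiplier rule. We use the scalar Fritz John rule [11], which reads as follows. If $z_0$ locally minimizes $F$ subject to $G\le0$ and $K=0$, where the data are $C^1$ and finite-dimensional, then there is a nonzero triple $(\theta_0,b,c)$ with $\theta_0\ge0$, $b\ge0$ and $\langle b,G(z_0)\rangle=0$ such that the gradient of $\theta_0F+\langle b,G\rangle+\langle c,K\rangle$ vanishes at $z_0$.

**Theorem 3.2.** *Let $f,g,h$ be continuously differentiable, let $C$ be polyhedral, and let $x_0$ be a local weakly efficient solution of* (CP)*. There is a nonzero $(\xi_0,\beta,\gamma)\in C'\times\mathbb R^k_+\times\mathbb R^l$ such that*

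$$\nabla L(x_0,\xi_0,\beta,\gamma)=0,\qquad\langle\beta,g(x_0)\rangle=0,$$

*and the following holds. For each $(u,v)\in T_2(S_0,x_0)$ there is $\xi\in\Lambda$ for which $\ell=L(\cdot,\xi,\beta,\gamma)$ satisfies $\nabla\ell(x_0)u\ge0$. If $\nabla\ell(x_0)u=0$, then for every approximate Hessian $H$ of $\ell$ at $x_0$, either*

$$\nabla\ell(x_0)v+M(u,u)\ge0\quad\text{for some }M\in H,$$

*or*

$$M_*(u,u)\ge0\quad\text{for some }M_*\in H_\infty\setminus\{0\}.$$

*Proof.* The point $(x_0,0)$ locally minimizes $s$ over the pairs $(x,s)$ satisfying

$$\langle a_q,f(x)-f(x_0)\rangle\le s\quad(q=1,\dots,p),\qquad g(x)\le0,\qquad h(x)=0.$$

The Fritz John rule gives multipliers $\theta_0,\dots,\theta_p,\beta,\gamma$, not all zero, with $\theta_0=\sum_{q=1}^p\theta_q$. The first two asserted equalities hold with $\xi_0=\sum_{q=1}^p\theta_qa_q\in C'$. Each $a_q$ is positive on $\operatorname{int}C$, so $\xi_0=0$ forces $\theta_0=\dots=\theta_p=0$. Hence $(\xi_0,\beta,\gamma)\ne0$.

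Now let $(u,v)\in T_2(S_0,x_0)$, with $x_i\in S_0$ as in (3). By (2), along a subsequence a single $\xi\in\{a_1,\dots,a_p\}$ satisfies $\langle\xi,f(x_i)-f(x_0)\rangle\ge0$. Since $\ell=\langle\xi,f\rangle$ on $S_0$, the point $x_0$ minimizes $\ell$ over the set formed by $x_0$ and this subsequence. The pair $(u,v)$ lies in the second-order tangent cone of that set. It remains to apply Theorem 3.1 to this scalar problem, for which $C=\mathbb R_+$ and $\Lambda=\{1\}$. $\square$

Taking $H=\partial^2L(x_0,\xi,\beta,\gamma)$ and using the same two inclusions as before, we recover [3, Theorem 3.2].

## 4. Example

We exhibit a nonoptimal point that Theorem 3.1 excludes, but that no upper semicontinuous approximate Hessian map can exclude. Let $m=n=1$, $C=\mathbb R_+$, $S=\mathbb R$, $x_0=0$, and

$$f(x)=-x^2+\int_0^x s^2\sin(s^{-2})\,ds .$$

Then $f$ is $C^1$, with $f'(0)=0$ and $f''(0)=-2$. Thus $H=\{-2\}$ is an approximate Hessian at $0$, and $H_\infty=\{0\}$. For $(u,v)=(1,0)$ both (a) and (b) fail, so $0$ is not a local minimizer.

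Now let $\partial^2f$ be any approximate Hessian map that is upper semicontinuous at $0$ in the sense of [3]. This means that for each $\varepsilon>0$ we have $\partial^2f(x)\subseteq\partial^2f(0)+[-\varepsilon,\varepsilon]$ for all $x$ near $0$. At the points $z_j=((2j+1)\pi)^{-1/2}$, inequality (1) gives

$$\sup\partial^2f(z_j)\ge f''(z_j)=-2+2/z_j\longrightarrow+\infty .$$

Hence $\partial^2f(0)$ is unbounded above, and in particular it contains some $M>0$. Then $f'(0)u=0$ and $f'(0)v+Mu^2\ge0$ for all $u$ and $v$. The conditions of [3, Theorem 3.1] therefore hold at $0$, whichever such map is chosen.
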